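# Learning from Misspecified Physics:

Claude

*Autonomous unpublished manuscript*

## Optimal Rates for Rough and Nonlinear Elliptic Priors

### Abstract

Zhao et al. bounded the error of a physics informed neural network (PINN) trained with an inexact linear elliptic equation and $m$ exact measurements by $O(m^{-2\alpha/d}\log m+m^{-1})$, where $\alpha<1$ is a Hölder exponent. We show that the attainable rate depends on the size and smoothness of the expert's *mistake*, and needs no smoothness of the solution or the coefficients. First, we give one training loss that adapts to unknown errors in the equation and in the boundary values. Its error bound has no logarithms. It holds at every noise level and in every dimension $d\ge2$, for second-order uniformly elliptic priors that may be nonlinear and have only measurable coefficients. Second, we prove a matching lower bound for each individual solvable prior, outside one explicit low-noise regime. We also treat the unbounded residuals caused by wrong leading coefficients. In the Hölder setting of Zhao et al., a mistake of size $\epsilon$ then costs $\epsilon^2m^{-(1+2\alpha)/d}$ in squared error.

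## Introduction

PINNs [2] combine measurements with a differential equation supplied by an expert. Zhao et al. [1] asked what happens when that equation is wrong. Building on [3], they obtained the rate quoted above by giving the physics a weight of order $1/m$. Their constants contain Hölder seminorms of the trained network and of its residual, which training does not control. Their bound also does not vanish as the expert becomes accurate.

Statistical rates for PDE penalties appear in [4, 5]. The closest minimax result is due to Doumèche [6]. For second-order elliptic equations, it covers constant coefficients, $d\in\{2,3\}$, targets smoother than $H^2$, and noise that is not too small. Its lower bound for the boundary contribution needs a flat face. Matching rates for variable coefficients and nonlinear equations are left open there, as are other residual norms and adaptation to smoothness. Gogolashvili [7] obtains minimax rates for linear operators that share an eigenbasis with a kernel.

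For linear equations, numerical homogenization has shown that rough coefficients need not slow approximation. This is known for recovery from point values [8], for denoising with known boundary values [9], and for higher-order solvers [10, 11]. Recovery with missing boundary values is studied in [12].

Our contributions are:

- An error bound for rough and nonlinear elliptic priors, including Bellman and Isaacs equations. The estimator adapts to the size and smoothness of both the interior and the boundary mistake. No norm of the trained network enters the constants.
- A lower bound that holds for each solvable prior separately, on every smooth domain.
- A faster rate in the Hölder setting of [1], where a wrong operator may produce an unbounded residual.

We measure residuals in uniform norms and [6] uses $L^2$, so the two families of classes are not nested. The results of [6] also cover higher-order and hyperbolic equations, which we do not.

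Several ideas come from earlier work. Random points cost no logarithm in integral norms [13], rates can be tracked down to zero noise [14], and a PINN loss should be designed to control the error [15]. Our choice of scales follows the ideas of [16, 17]. The lower bound uses a pigeonhole passage from global to local packings as in [18], and Borsuk's theorem as in [19].

## Background: PINN with an Inexact Prior

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary, scaled to have diameter 1. Write $D(y)=\operatorname{dist}(y,\partial\Omega)$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. We observe
$$Y_i=u(x_i)+\xi_i,\qquad i=1,\dots,m.$$
The sensors $x_i$ are i.i.d., with a density bounded above and below by positive constants on $\Omega$. The errors $\xi_i$ are centered and independent of each other and of the sensors. They satisfy $\mathbf E\xi_i^2\le\sigma^2$ and $\mathbf E\xi_i^8\le(2\sigma)^8$ for a known $\sigma\ge0$. Theorem 1 of [1] concerns $\sigma=0$.

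The expert asserts that $\mathcal N[u]=0$ in $\Omega$ and $u=\tilde g$ on $\partial\Omega$, where $\tilde g$ is continuous. Both assertions may be false. In [1] the true problem is $\mathcal Lu=f$, $u|_{\partial\Omega}=g$, and
$$\mathcal N[h]=(\mathcal L+\epsilon_{\mathcal L})h-f-\epsilon_f,\qquad \tilde g=g+\epsilon_g.\tag{1}$$

We evaluate $h$ by a data-regularized PINN loss,
$$Loss^{DRP}(h)=\|h-u\|^2+m^{-4/d}\|\mathcal N[h]-\mathcal N[u]\|^2+m^{-1/d}\|h-u\|^2_{L^2(\partial\Omega)}.$$
In (1) with $\epsilon_{\mathcal L}=0$, the middle term measures the true residual $\mathcal Lh-f$.

To quantify mistakes, fix any integer $\ell\ge1$ and use the $K$-functionals
$$K_\Omega(\rho,s)=\inf_\varphi\big\{\|\rho-\varphi\|_{L^\infty(\Omega)}+s^\ell\|\varphi\|_{C^\ell(\mathbb R^d)}\big\},$$
$$K_\partial(\gamma,t)=\inf_\varphi\big\{\|\gamma-\varphi\|_{L^\infty(\partial\Omega)}+t^\ell\|\varphi\|_{C^\ell(\partial\Omega)}\big\}.$$
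The function $\varphi$ acts as a learned correction to the expert. Both functionals are seminorms in the first argument and nondecreasing in the second. For $r,s\le1$ and $0\le\beta\le\ell$, they satisfy the standard bounds
$$K(\rho,r)\le(1+r/s)^\ell K(\rho,s),\quad K(\rho,s)\le\|\rho\|_\infty\le s^{-\ell}K(\rho,s),\quad K(\rho,s)\le Cs^\beta\|\rho\|_{C^\beta}.\tag{2}$$

A *profile* is a nondecreasing function $\omega:(0,1]\to[0,\infty)$ such that $\omega(s)/s^\ell$ is nonincreasing. Each $K(\rho,\cdot)$ with bounded $\rho$ is a profile.

## Optimal Convergence Under Misspecification

We assume the following.

- **Ellipticity.** The operator $\mathcal N$ maps a set $\mathcal D\subset C(\bar\Omega)$ containing $u$ into $L^\infty_{loc}(\Omega)$. For $h,h'\in\mathcal D$, the difference $w=h-h'$ solves $Lw=\mathcal N[h]-\mathcal N[h']$ in one of two forms:
$$\text{(N)}\quad Lw=A:\nabla^2w+b\cdot\nabla w+qw,\qquad w\in W^{2,d}_{loc}(\Omega),$$
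$$\text{(Div)}\quad Lw=\operatorname{div}(A\nabla w)+b\cdot\nabla w+qw,\qquad w\in H^1_{loc}(\Omega).$$
The coefficients are measurable and may depend on $h,h'$. They satisfy $Az\cdot z\ge|z|^2/\Lambda$, $\ |A|,|b|,|q|\le\Lambda$, and $q\le0$.

This covers linear operators of either form. It covers $\min_i\max_j(L_{ij}h-f_{ij})$ for finitely many operators of form (N), because a difference is pointwise a convex combination of the $L_{ij}w$. It also covers $\operatorname{div}G(x,\nabla h)-f$ when $G$ is $C^1$ in the gradient, with bounded and uniformly elliptic Jacobian.

The lower bound needs one more assumption.

- **Solvability.** For all smooth $\rho$ and $\gamma$, some $h\in\mathcal D$ satisfies $\mathcal N[h]=\rho$ in $\Omega$ and $h=\tilde g+\gamma$ on $\partial\Omega$.

For linear equations with bounded source, this holds in form (Div) [20, Theorem 8.30], and in form (N) when $A\in C(\bar\Omega)$ [20, Corollary 9.18].

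Constants $c,C>0$ depend only on $\Omega,\Lambda,\ell$, the density bounds and any Hölder exponents that appear. The letter $Z$ denotes a nonnegative function of the sensors alone with $\mathbf EZ^p\le C_p$ for every $p<\infty$, uniformly in $m$. It may change from line to line.

**The training loss.** Put $s_0=m^{-1/d}$ and $\mathcal S=\{2^js_0:j\ge0\}\cap(0,1]$. For $s,t\in\mathcal S$, let
$$k_{s,t}(y)=\Big\lceil m\min\{s,\ t^{1/4}(t+D(y))^{3/4}\}^d\Big\rceil,\qquad V_{s,t}=\int_\Omega\frac{dy}{k_{s,t}(y)}.$$
Let $\Pi_{s,t}w(y)$ be the average of $w$ over the $k_{s,t}(y)$ sensors nearest to $y$, with ties broken by index. Thus $s$ is an interior resolution and $t$ is a boundary resolution. Define
$$
\begin{aligned}
Loss_m(h)={}&\max_{s,t\in\mathcal S}\Big[\|\Pi_{s,t}(h-Y)\|^2-2\sigma^2V_{s,t}\Big]_+\\
&+\min_{s,t\in\mathcal S}\Big[s^4K_\Omega(\mathcal N[h],s)^2+tK_\partial(h-\tilde g,t)^2+\sigma^2V_{s,t}\Big].
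\end{aligned}\tag{3}
$$
This loss uses neither $\Lambda$ nor any information about the mistakes. The next lemma shows that it controls the error of every candidate.

**Lemma 1.1** For all $u,h\in\mathcal D$ and all values of the observations,
$$Loss^{DRP}(h)\le Z\,\big(Loss_m(h)+Loss_m(u)\big).$$

For two profiles $\omega_\Omega,\omega_\partial$, let $\mathcal U$ be the set of $u\in\mathcal D$ with
$$K_\Omega(\mathcal N[u],s)\le\omega_\Omega(s),\qquad K_\partial(u-\tilde g,s)\le\omega_\partial(s)\qquad(0<s\le1).$$
Define the rate
$$\Phi=\min_{s_0\le s\le1}\Big\{s^4\omega_\Omega(s)^2+\frac{\sigma^2}{ms^d}\Big\}+\min_{s_0\le t\le1}\Big\{t\,\omega_\partial(t)^2+\frac{\sigma^2}{mt^{d-1}}\Big\}.\tag{4}$$

**Theorem 1** Suppose that $\hat h\in\mathcal D$ satisfies $Loss_m(\hat h)\le Loss_m(u)+\epsilon_{opt}$ for a number $\epsilon_{opt}\ge0$. Then, simultaneously for all profiles and all $u\in\mathcal U$,
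$$\mathbf E_\xi\,Loss^{DRP}(\hat h)\le Z\,(\Phi+\epsilon_{opt}).$$
In particular, suppose that $\|\mathcal N[u]\|_{C^\beta(\bar\Omega)}\le\delta_\Omega$ and $\|u-\tilde g\|_{C^\alpha(\partial\Omega)}\le\delta_\partial$, with $0\le\alpha,\beta\le\ell$. Then $\Phi$ may be replaced by
$$
\begin{aligned}
&\delta_\Omega^2\,m^{-\frac{4+2\beta}{d}}+\delta_\partial^2\,m^{-\frac{1+2\alpha}{d}}\\
&\quad+\delta_\Omega^{\frac{2d}{4+2\beta+d}}\Big(\frac{\sigma^2}{m}\Big)^{\frac{4+2\beta}{4+2\beta+d}}+\delta_\partial^{\frac{2(d-1)}{2\alpha+d}}\Big(\frac{\sigma^2}{m}\Big)^{\frac{1+2\alpha}{2\alpha+d}}+\frac{\sigma^2}{m}.
\end{aligned}\tag{5}
$$

Appendix A proves Lemma 1.1 and Theorem 1.

For $\sigma=0$, only the first line of (5) remains, and it vanishes quadratically with the mistakes. The interior terms are the classical rates for functions with $2+\beta$ derivatives, although $u$ may be merely Hölder continuous with a very small exponent. For $\beta=0$, the two noise exponents agree with those of [6] at Sobolev order $\alpha+\frac12$.

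**Neural networks.** Suppose that a class $\mathcal H\subset\mathcal D$ makes $\|h-u\|_\infty+\|\mathcal N[h]-\mathcal N[u]\|_\infty$ arbitrarily small. This is the analogue of the approximation assumption in [1]. By continuity of (3), every $\epsilon_{opt}$-minimizer over $\mathcal H$ satisfies the hypothesis of Theorem 1.

In form (N) with $u\in C^2(\bar\Omega)\subset\mathcal D$, tanh networks have this property [21]. For rough $u$, let networks represent $\rho$ and $\gamma$ in the solvability assumption, and let $\mathcal H$ consist of the resulting solutions. By the maximum principle, this class has the property whenever $\mathcal N[u]\in C(\bar\Omega)$.

To state optimality, define
$$\mathcal R(\mathcal U)=\inf_{\hat u}\ \mathbf E_x\sup_{u\in\mathcal U}\mathbf E_\xi\|\hat u-u\|^2,$$
where the infimum is over all estimators. Theorem 1 gives $\mathcal R(\mathcal U)\le C\Phi$.

**Theorem 2** Let $\mathcal N$ be any operator satisfying ellipticity and solvability, and let $\xi_i\sim N(0,\sigma^2)$ with $\sigma\ge0$. Suppose that
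$$\omega_\Omega(1)^2+\omega_\partial(1)^2\ge\sigma^2/m,\qquad \omega_\partial(s_0)\le\max\{\sigma,\ s_0^{3/2}\omega_\Omega(s_0)\}.\tag{6}$$
Then $c\,\Phi\le\mathcal R(\mathcal U)\le C\,\Phi$.

The proof is in Appendix B. Under (6), all these priors therefore have the same minimax risk as the Laplacian, up to constants.

If the first condition fails, the expert's own solution already has squared error $O(\sigma^2/m)$. The second condition holds at every noise level when the boundary values are correct. It also holds for large $m$ when $\sigma>0$ is fixed and $\omega_\partial(0+)=0$. When it fails, Theorem 1 still applies, but we do not claim that it is sharp.

## Wrong Leading Coefficients: Analysis and Solution

In (1), the residual is $\mathcal N[u]=\epsilon_{\mathcal L}u-\epsilon_f$. If $u$ is only Hölder continuous up to the boundary, this may be unbounded, and then (3) is infinite at $u$. A weighted penalty removes the difficulty. For $0<\alpha<1$, put
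$$P(h)=\|D^{2-\alpha}\mathcal N[h]\|_\infty+\|h-\tilde g\|_{C^\alpha(\partial\Omega)},$$
$$Loss'_m(h)=\sum_{i=1}^m|\Omega_i|\,(h(x_i)-Y_i)^2+m^{-(1+2\alpha)/d}P(h)^2,$$
where $\Omega_i$ is the Voronoi cell of $x_i$ in $\Omega$.

**Theorem 3** Assume form (N) and $\sigma=0$. If $\hat h\in\mathcal D$ satisfies $Loss'_m(\hat h)\le Loss'_m(u)+\epsilon_{opt}$, then
$$\|\hat h-u\|^2\le Z\big(P(u)^2m^{-(1+2\alpha)/d}+\epsilon_{opt}\big).$$
Conversely, suppose that the expert's problem has a solution $\tilde u$ with $\tilde u+C_c^\infty(\Omega)\subset\mathcal D$. Then $\mathcal R(\{P\le\delta\})\ge c\,\delta^2m^{-(1+2\alpha)/d}$.

The proof is in Appendix C. To compare with [1], let $\mathcal L$ be uniformly elliptic with $C^\alpha$ coefficients, and let $u\in C^\alpha(\bar\Omega)$ be a classical solution with $f\in C^\alpha(\bar\Omega)$. Interior Schauder estimates [20, Theorem 6.2], applied to $u-u(y)$ on the ball of radius $D(y)/2$, give $|\nabla u|+|\nabla^2u|\le C_uD^{\alpha-2}$.

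Suppose that the expert's operator satisfies our ellipticity assumption. Suppose also that the coefficients of $\epsilon_{\mathcal L}$, $\|\epsilon_f\|_\infty$ and $\|\epsilon_g\|_{C^\alpha}$ are all bounded by $\epsilon$. Then $P(u)\le C_u\epsilon$, and the bound on the squared error improves from
$$O(m^{-2\alpha/d}\log m+m^{-1})\qquad\text{to}\qquad O(\epsilon^2m^{-(1+2\alpha)/d}).$$

## Conclusion

For second-order elliptic priors, the profiles of the expert's mistakes determine how fast measurements can correct them. One loss attains the rate (4) without knowing these profiles, and under (6) no estimator does better for any solvable prior in the class. The sharp rate remains open when the second condition in (6) fails. Our results are statistical: they use exact residual norms and give no guarantee for a training algorithm.

# Appendix

## A. Proof of Lemma 1.1 and Theorem 1

Balls are closed, and $\Omega(y,r)=\bar\Omega\cap B(y,r)$. For $y\in\bar\Omega$ and $r\le1$, the set $\Omega(y,r)$ contains a ball of radius $cr$, and the layer $\{D\le r\}$ has volume comparable to $r$. Since $3d/4>1$, it follows that
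$$V_{s,t}\asymp(s^{-d}+t^{1-d})/m.\tag{7}$$

Let $w\in C(\bar\Omega)$ solve $Lw=\rho$ with $\rho$ bounded, and put $M_r(y)=\sup_{\Omega(y,r)}|w|$. We use three classical estimates. The first is the maximum principle [20, Theorems 8.16 and 9.1]:
$$\|w\|_\infty\le\|w\|_{L^\infty(\partial\Omega)}+C\|\rho\|_\infty.\tag{8}$$
We also use its one-sided version for subsolutions.

The other two are the De Giorgi–Nash–Moser and Krylov–Safonov estimates [20, Theorems 8.22 and 8.27, Corollaries 9.24 and 9.28], in rescaled form. There is $\kappa>0$ such that, for $0<\tau\le r\le1$ and $B(y,r)\subset\bar\Omega$,
$$\operatorname*{osc}_{B(y,\tau)}w\le C(\tau/r)^\kappa\big(M_r(y)+r^2\|\rho\|_{L^\infty(B(y,r))}\big).\tag{9}$$
For $y\in\partial\Omega$,
$$\operatorname*{osc}_{\Omega(y,\tau)}w\le C(\tau/r)^\kappa\big(M_r(y)+r^2\|\rho\|_{L^\infty(\Omega(y,r))}\big)+C\operatorname*{osc}_{\partial\Omega\cap B(y,\sqrt{\tau r})}w.\tag{10}$$
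For $w\in H^1_{loc}\cap C(\bar\Omega)$, one applies the cited results on $\{D>\varepsilon\}$ and lets $\varepsilon\to0$.

The first auxiliary lemma bounds the residual by the solution. It is what lets us use smoothness of $\rho$ without differentiating $w$.

**Lemma A.1** (i) If $B(y,r)\subset\bar\Omega$ and $\rho\ge a>0$ on this ball, then $M_r(y)\ge car^2$. The same holds if $\rho\le-a$.

(ii) For all $y\in\bar\Omega$ and $r\le1$,
$$r^2\|\rho\|_{L^\infty(\Omega(y,r))}\le C\big(M_r(y)+r^2K_\Omega(\rho,r)\big).$$

*Proof.* Write $M=M_r(y)$.

(i) In form (N), we are done if $\Lambda M\ge a/2$. Otherwise $L_0=L-q$ satisfies $L_0w\ge a/2$, so $w-ca|x-y|^2$ is a subsolution of $L_0$. The maximum principle gives $w(y)\le M-car^2$, hence $2M\ge car^2$.

In form (Div), take a cutoff $\chi$ compactly supported in the open ball, equal to 1 on $B(y,r/2)$, with $|\nabla\chi|\le4/r$. Test the equation with $\chi^2(w+2M)$. Ellipticity and Young's inequality give
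$$caMr^d\le\int\rho\chi^2(w+2M)\le CM^2\int(|\nabla\chi|^2+\chi^2)\le CM^2r^{d-2}.$$
Here $M>0$ because $\rho\ne0$.

(ii) By Taylor's theorem, some polynomial $Q$ of degree less than $\ell$ satisfies $|\rho-Q|\le CK_\Omega(\rho,r)$ a.e. on $\Omega(y,r)$. This set contains a ball of radius $cr$. By equivalence of norms on polynomials, it contains a ball of radius $c'r$ on which $Q$ has one sign and $|Q|\ge c\sup_{B(y,r)}|Q|$. Part (i) on that ball gives
$$c\sup_{B(y,r)}|Q|-CK_\Omega(\rho,r)\le CM/r^2.\qquad\square$$

**Lemma A.2** For every $\eta>0$ there is $\theta\in(0,1)$, depending only on $\eta,\Omega,\Lambda,\ell$, such that for all $y\in\bar\Omega$ and $r\le1$,
$$\operatorname*{osc}_{\Omega(y,\theta r)}w\le\eta M_r(y)+Cr^2K_\Omega(\rho,r)+CK_\partial(w,r)\mathbf 1_{\{D(y)\le r\}}.$$

*Proof.* Write $M=M_r(y)$, and take $\theta$ small. If $D(y)\ge2\sqrt\theta r$, apply (9) on $B(y,\sqrt\theta r)$ and then Lemma A.1(ii). The oscillation is at most $C\theta^{\kappa/2}(M+r^2K_\Omega(\rho,r))$.

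Otherwise let $z$ be a boundary point nearest to $y$. Then $\Omega(y,\theta r)\subset\Omega(z,3\sqrt\theta r)$ and $\Omega(z,r/2)\subset\Omega(y,r)$. So (10) gives the same bound, plus $C$ times the oscillation of $w$ on $\partial\Omega\cap B(z,2\theta^{1/4}r)$.

In graph coordinates on a boundary patch of radius $cr$ around $z$, the function $w$ is within $CK_\partial(w,r)$ of a polynomial of degree less than $\ell$. That polynomial is bounded by $M+CK_\partial(w,r)$, so its gradient is at most $C(M+K_\partial(w,r))/r$. The boundary oscillation is therefore at most $C\theta^{1/4}M+CK_\partial(w,r)$. Choose $\theta$ so that the total coefficient of $M$ is at most $\eta$. $\square$

**Lemma A.3** There is $\eta_0=\eta_0(\Omega)>0$ with the following property. Let $r:\bar\Omega\to(0,1]$ be $\frac18$-Lipschitz, let $\theta\in(0,1)$, and let $w\in C(\bar\Omega)$. Put $M(y)=M_{r(y)}(y)$, and suppose that
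$$\operatorname*{osc}_{\Omega(y,\theta r(y))}w\le\eta_0M(y)+e(y)\qquad\text{for all }y.$$
Let $\Pi w(y)$ be an average of values of $w$ in $\Omega(y,\theta r(y)/3)$. Then
$$\|M\|\le C_\theta\|\Pi w\|+2\|e^*\|,\qquad\text{where }e^*(y)=\sup_{\Omega(y,r(y))}e.$$

*Proof.* Define $H\varphi(y)=\big(r(y)^{-d}\int_{\Omega(y,4r(y))}\varphi^2\big)^{1/2}$. If $|z-y|\le4r(y)$, then $r(y)/2\le r(z)\le3r(y)/2$. Hence Fubini's theorem gives $\|H\varphi\|\le C\|\varphi\|$.

If $x\in\Omega(y,3r(y))$, then $M(z)\ge|w(x)|$ for every $z\in\Omega(x,r(y)/2)$. Therefore
$$\sup_{\Omega(y,3r(y))}|w|\le C\,HM(y).$$

Now let $x\in\Omega(y,r(y))$ and $z\in\Omega(x,\theta r(x)/3)$. The points averaged in $\Pi w(z)$ lie in $\Omega(x,\theta r(x))$, and $\Omega(x,r(x))\subset\Omega(y,3r(y))$. Thus
$$|w(x)|\le|\Pi w(z)|+C\eta_0HM(y)+e^*(y).$$
Averaging over $z$ and maximizing over $x$ gives
$$M\le C_\theta H(\Pi w)+C\eta_0HM+e^*.$$
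The constant multiplying $\eta_0$ does not depend on $\theta$. Take norms, and choose $\eta_0$ so that the middle term contributes at most $\|M\|/2$. $\square$

**Lemma A.4** Let $d_k(y)$ be the distance from $y$ to its $k$-th nearest sensor. There is a constant $C_1$ such that, for each $\varepsilon\in(0,1]$, some $\varepsilon$-Lipschitz function $R\ge0$ determined by the sensors satisfies
$$d_k(y)\le C_1(k/m)^{1/d}+R(y)\qquad(y\in\bar\Omega,\ 1\le k\le m).$$
Moreover, $T=1+R/s_0$ satisfies $\sup_y\mathbf E\,T(y)^p\le C_{p,\varepsilon}$ for all $p<\infty$.

*Proof.* The function $R_0(y)=\max_k\big(d_k(y)-C_1(k/m)^{1/d}\big)_+$ is 1-Lipschitz. Consider the ball around $y$ of radius $C_1(k/m)^{1/d}+\tau$. If this radius is at least 1, the ball contains all sensors. Otherwise, for $C_1$ large, its expected sensor count is at least $2k+cm\tau^d$. Chernoff's inequality gives
$$\mathbf P(R_0(y)>\tau)\le\sum_{k\ge1}e^{-k/4-cm\tau^d}\le Ce^{-cm\tau^d}.$$

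Set $R(y)=\sup_{z\in\bar\Omega}(R_0(z)-\varepsilon|z-y|)$. For $\tau\ge s_0$, take a maximal $\tau/4$-separated subset of $\bar\Omega$. If $R(y)>\tau$, one of its points $z$ has $R_0(z)>\tau/2+\varepsilon|z-y|$. Group these points by the integer part $j$ of $|z-y|/\tau$. Then
$$\mathbf P(R(y)>\tau)\le C\sum_{j\ge0}(j+1)^de^{-cm\tau^d(1/2+\varepsilon j)^d}\le C_\varepsilon e^{-c'm\tau^d}.\qquad\square$$

*Proof of Lemma 1.1*

We may assume that both losses are finite. Let $w=h-u$ and $\rho=\mathcal N[h]-\mathcal N[u]$. We first show that, for all $s,t\in\mathcal S$,
$$Loss^{DRP}(h)\le C\|\Pi_{s,t}w\|^2+CZ_1\big(s^4K_\Omega(\rho,s)^2+tK_\partial(w,t)^2\big),\tag{11}$$
where $Z_1=\int_\Omega T^{2\ell+4}+\int_{\partial\Omega}T^{2\ell+1}$.

Here $\theta$ comes from Lemma A.2 with $\eta=\eta_0$, and $R,T$ come from Lemma A.4 with $\varepsilon=\theta/48$. So $Z_1$ does not depend on $s,t$, and it has bounded moments by Minkowski's inequality. Put
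$$r(y)=\min\{C_2s,\ C_2t+D(y)/16\}+3R(y)/\theta.$$
This function is $\frac18$-Lipschitz. Young's inequality bounds any constant multiple of $t^{1/4}(t+D)^{3/4}$ by $Ct+D/16$. Hence, for a large constant $C_2$,
$$d_{k_{s,t}(y)}(y)\le\theta r(y)/3,\qquad s_0\le r\le CsT\ \text{ on }\bar\Omega,\qquad r\le CtT\ \text{ on }\partial\Omega.\tag{12}$$

Suppose first that $r>1$ somewhere. Then $r\ge7/8$ everywhere, and (12) gives $Z_1\ge c(s^{-2\ell-4}+t^{-2\ell-1})$. By (8) and (2),
$$Loss^{DRP}(h)\le C\big(s^{-2\ell}K_\Omega(\rho,s)^2+t^{-2\ell}K_\partial(w,t)^2\big),$$
which implies (11).

Suppose now that $r\le1$ everywhere. Lemmas A.2 and A.3 apply, and by (2),
$$e^*(y)\le Cs^2T(y)^{\ell+2}K_\Omega(\rho,s)+C(1+r(y)/t)^\ell K_\partial(w,t)\mathbf 1_{\{D(y)\le3r(y)\}}.$$
To integrate the last term, write $y=z+D(y)\mathbf n(z)$, where $z$ is a nearest boundary point and $\mathbf n$ is the inner normal. This parametrization has bounded Jacobian.

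If $D(y)\le3r(y)$, then $r(y)\le r(z)+3r(y)/8$. So both $r(y)$ and $D(y)$ are at most $CtT(z)$. The squared norm of the last term is thus at most $CtK_\partial(w,t)^2\int_{\partial\Omega}T^{2\ell+1}$. It follows that $\|M\|^2+\|e^*\|^2$ is bounded by the right side of (11).

These two quantities control the three terms of $Loss^{DRP}$:

- We have $|w|\le M$.
- Lemma A.1(ii) gives $s_0^2|\rho|\le C(M+e^*)$ almost everywhere.
- For $z\in\partial\Omega$ and $y\in\Omega(z,s_0)$, we have $|w(z)|\le M(y)$. Averaging over $y$ and integrating over $z$ gives $s_0\int_{\partial\Omega}w^2\le C\|M\|^2$.

This proves (11).

Finally, let $(s',t')$ and $(s'',t'')$ attain the minimum in (3) for $h$ and for $u$. Put $s=\min\{s',s''\}$, $t=\min\{t',t''\}$ and $\Sigma=Loss_m(h)+Loss_m(u)$. Then $k_{s,t}=\min\{k_{s',t'},k_{s'',t''}\}$, so $\sigma^2V_{s,t}\le\Sigma$. Consequently
$$\|\Pi_{s,t}w\|^2\le2\|\Pi_{s,t}(h-Y)\|^2+2\|\Pi_{s,t}(u-Y)\|^2\le2\Sigma+8\sigma^2V_{s,t}\le10\Sigma.$$
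By subadditivity and monotonicity of the $K$-functionals, the bracket in (11) is at most $2\Sigma$. $\square$

*Proof of Theorem 1*

By Lemma 1.1, it suffices to show that $\mathbf E_\xi Loss_m(u)\le Z\Phi$. Round the minimizers in (4) down to $\mathcal S$ and use (7). This bounds the minimum in (3) by $C\Phi$.

For the maximum in (3), fix $s,t$, and write $k=k_{s,t}$ and $V=V_{s,t}$. Let $\pi(y)\in\mathbb R^m$ be the vector of averaging weights at $y$. Then $\|\Pi_{s,t}\xi\|^2=\xi^\top Q\xi$, where $Q=\int\pi\pi^\top$ and $\operatorname{tr}Q=V$.

Put $\bar d(y)=d_{k(y)}(y)$, so that $\bar d\le C(k/m)^{1/d}T$. The product $\pi(y)\cdot\pi(y')$ is at most $1/k(y)$, and it vanishes unless $|y-y'|\le\bar d(y)+\bar d(y')$. By symmetry we may restrict to $\bar d(y')\le\bar d(y)$ at the cost of a factor 2. Hence
$$\|Q\|_F^2=\iint(\pi(y)\cdot\pi(y'))^2\,dy\,dy'\le C\int\frac{\bar d^{\,d}}{k^2}\le\frac Cm\int\frac{T^d}{k}.$$
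By Minkowski's inequality, every $L^p$ norm of $\|Q\|_F^2$ over the sensors is at most $C_pV/m$.

There is nothing more to prove if $\sigma=0$. Otherwise, Whittle's inequality [22, Theorem 2] gives
$$\mathbf E_\xi(\xi^\top Q\xi-\mathbf E_\xi\xi^\top Q\xi)^4\le C\sigma^8\|Q\|_F^4.$$
We have $\mathbf E_\xi\xi^\top Q\xi\le\sigma^2V$, and $(x-a)_+\le x^4/a^3$ for $a>0$. Therefore
$$\mathbf E_\xi[\xi^\top Q\xi-2\sigma^2V]_+\le C\sigma^2\|Q\|_F^4/V^3.$$
Sum this over $s,t$. By (7), the $L^p$ norm of the sum is at most
$$C_p\frac{\sigma^2}{m}\sum_{s,t\in\mathcal S}\frac1{s^{-d}+t^{1-d}}\le C_p\frac{\sigma^2}{m}\sum_{s,t\in\mathcal S}s^{d/2}t^{(d-1)/2}\le C_p\frac{\sigma^2}m.$$
The maximum in (3) thus has noise expectation at most $Z\sigma^2/m\le Z\Phi$.

To obtain (5), use (2) to take $\omega_\Omega(s)=C\delta_\Omega s^\beta$ and $\omega_\partial(t)=C\delta_\partial t^\alpha$. In each minimum of (4), choose the scale that balances the two terms and clip it to $[s_0,1]$. $\square$

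## B. Proof of Theorem 2

We construct an interior family and a boundary family of solutions. Superposition is unavailable for nonlinear operators, so we find nearby members by counting.

**The families.** Fix a smooth function $\varphi$ with $0\le\varphi\le1$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$. Let $a>0$ and $s\le s_1$, where $s_1$ is a small constant. Choose $N\ge\max\{64,cs^{-n}\}$ disjoint balls $B(y_j,2s)$, placed as in the table. For $v\in[-1,1]^N$, put
$$\psi_v=a\sum_jv_j\,\varphi\big((\cdot-y_j)/s\big).$$

| | Interior family | Boundary family |
|---|---|---|
| $n$ | $d$ | $d-1$ |
| Position | $B(y_j,2s)\subset\Omega$ | $y_j\in\partial\Omega$ |
| $\mathcal N[u_v]$ | $\psi_v$ | $0$ |
| $u_v$ on $\partial\Omega$ | $\tilde g$ | $\tilde g+\psi_v$ |
| $\omega$ | $\omega_\Omega$ | $\omega_\partial$ |
| $\Delta^2$ | $a^2s^4$ | $a^2s$ |
| $F(s)$ | $s^4\omega_\Omega(s)^2$ | $s\,\omega_\partial(s)^2$ |
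| Weight $W_S$ | $S^{-2}$ | $1+D/S$ |

The function $u_v$ exists by solvability. By (8), it is unique and depends continuously on $v$. For $s'\le1$,
$$K(\psi_v,s')\le Ca\min\{1,(s'/s)^\ell\},\qquad \omega(s')\ge\omega(s)\min\{1,(s'/s)^\ell\}.$$
Thus $u_v\in\mathcal U$ whenever $a\le c\,\omega(s)$. Below, $w=u_v-u_{v'}$ and $\|w\|_S=\sup W_S|w|$.

**Step 1: a sampling inequality.** For $S\le1$, there is a set $\mathcal P_S\subset\bar\Omega$ of at most $CS^{-n}$ points such that
$$\|w\|_S\le4\max_{\mathcal P_S}W_S|w|+C_3a.\tag{13}$$

To see this, take $\theta$ from Lemma A.2 with $\eta=1/4$. Let $r(y)=S$ for the interior family, and $r(y)=(S+D(y))/2$ for the boundary family. Choose $\mathcal P_S$ to meet every $\Omega(y,\theta r(y))$.

In the interior case, $CS^{-d}$ points suffice. In the boundary case, each layer $\{2^jS\le S+D<2^{j+1}S\}$ needs at most $C(2^jS)^{1-d}$ points. These numbers sum to at most $CS^{1-d}$.

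On $\Omega(y,r(y))$ we have $W_S\ge W_S(y)/2$. After multiplication by $W_S(y)$, the $K$ terms in Lemma A.2 are at most $Ca$. For the boundary family, this is because $D(y)\le r(y)$ forces $W_S(y)\le2$. Hence
$$W_S(y)|w(y)|\le2\max_{\mathcal P_S}W_S|w|+\tfrac12\|w\|_S+Ca,$$
which gives (13).

**Step 2: many nearby solutions.** Call a subset of $\{\pm1\}^N$ *$S$-tight* if $\|u_v-u_{v'}\|_S\le2C_3a$ for all its members $v,v'$. By (8), after enlarging $C_3$, the whole cube is $S$-tight for $S\ge1/2$.

Consider a $2S$-tight set, with $S\le1$. Since $W_S\le4W_{2S}$, the values of $W_Su_v$ at any point of $\mathcal P_S$ lie in an interval of length $8C_3a$. Cut each such interval into 32 equal pieces. By (13), this splits the set into at most $32^{|\mathcal P_S|}$ sets that are $S$-tight.

Descend through the scales $S=2^js$ to $j=j_0$. For a large constant $j_0$, the total number of pieces is at most
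$$\exp\Big(C\sum_{j\ge j_0}(2^js)^{-n}\Big)\le e^{N/16}.$$
So some $2^{j_0}s$-tight set has at least $2^Ne^{-N/16}$ members.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ members. Greedy selection therefore gives a subset $\mathcal V$ of the tight set with $|\mathcal V|\ge e^{N/16}$ and pairwise Hamming distances above $N/4$. For $v,v'\in\mathcal V$, tightness gives $|w|\le Cas^2$ in the interior case and $|w|\le Ca/(1+D/s)$ in the boundary case. In both cases,
$$\|w\|^2\le C\Delta^2.\tag{14}$$

**Step 3: separation.** Suppose that $|v_j-v_j'|=2$ for at least $N/4$ indices. For the interior family, suppose also that $\|w\|_\infty\le Cas^2$. We claim that
$$\|w\|^2\ge c\Delta^2.\tag{15}$$

Fix such an index $j$. In the interior case, Lemma A.1(i) gives a point $x\in B(y_j,s/2)$ with $|w(x)|\ge cas^2$. By (9), $|w|\ge cas^2/2$ on $B(x,c's)$.

In the boundary case, $w$ equals $2a$ or $-2a$ throughout $\partial\Omega\cap B(y_j,s)$, and $\|w\|_\infty\le2a$ by (8). By (10), $|w|\ge a$ on $\Omega(y_j,c's)$. Summing over these disjoint sets proves (15).

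**Step 4: the cost of noise.** For either family,
$$\mathcal R(\mathcal U)\ge c\min\Big\{F(s),\frac{\sigma^2}{ms^n}\Big\}\qquad(0<s\le1).\tag{16}$$
We may assume that the minimum is positive. For $s\le s_1$, take the largest $a$ with $a\le c\,\omega(s)$ and $\Delta^2\le c\sigma^2N/m$.

By (14), the Kullback–Leibler divergences between the laws of the data for $v\in\mathcal V$ are at most $Cm\Delta^2/\sigma^2\le N/64$. By Fano's inequality, every test has average error probability at least
$$1-\frac{N/64+\log2}{N/16}\ge\frac12.$$
Together with (15), this proves (16). For $s>s_1$, apply it at $s_1s$ and use $\omega(s_1s)\ge s_1^\ell\omega(s)$.

**Step 5: the cost of finitely many sensors.** We show that
$$\mathcal R(\mathcal U)\ge c\,s_0^4\,\omega_\Omega(s_0)^2.\tag{17}$$
Fix any sensor positions and add the points of $\mathcal P_{s_0}$ for the interior family. This gives $\nu\le Cm$ points. Take $s=cs_0$ so small that $N\ge2\nu$, and take $a=c\,\omega_\Omega(s)$.

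Evaluating $u_v-u_{-v}$ at the $\nu$ points defines a continuous odd map $[-1,1]^N\to\mathbb R^\nu$. The union of the $\nu$-dimensional faces of the cube is symmetric. It is also $(\nu-1)$-connected, being the $\nu$-skeleton of a contractible complex. Extending over one hemisphere at a time therefore gives a continuous odd map from the sphere $\mathbb S^\nu$ into this union.

By the Borsuk–Ulam theorem, the composition of the two maps has a zero. So there is $v$ with at least $N-\nu\ge N/2$ coordinates equal to $\pm1$, for which $w=u_v-u_{-v}$ vanishes at all $\nu$ points. By (13), $\|w\|_\infty\le C_3as_0^2\le Cas^2$, so (15) applies. The functions $u_v$ and $u_{-v}$ produce identically distributed observations. This proves (17).

**Step 6: conclusion.** Consider either minimum in (4). On $[s_0,1]$, the function $F$ is continuous and nondecreasing, and $\sigma^2/(ms^n)$ is continuous and nonincreasing. There are three cases.

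- If they meet, (16) at the meeting point bounds the minimum by $C\mathcal R(\mathcal U)$.
- If $F$ is smaller throughout, the minimum is at most $2\sigma^2/m$. This is at most $C\mathcal R(\mathcal U)$, by the first condition in (6) and by (16) at $s=1$ for both families.
- If $F$ is larger throughout, the minimum is at most $2F(s_0)$. For the interior family, use (17). For the boundary family, this case implies $\omega_\partial(s_0)>\sigma$. The second condition in (6) then gives $F(s_0)\le s_0^4\omega_\Omega(s_0)^2$, and (17) applies again.

Hence $\Phi\le C\mathcal R(\mathcal U)$. The upper bound is Theorem 1. $\square$

## C. Proof of Theorem 3

*Upper bound*

Let $w=\hat h-u$ and $p=P(\hat h)+P(u)$, which we may assume finite. Then $|Lw|\le pD^{\alpha-2}$ and $\|w\|_{C^\alpha(\partial\Omega)}\le p$.

Put $L_0=L-q$. For a small constant $r_1$, the function $D$ is smooth on $\{D\le r_1\}$, and there
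$$L_0D^\alpha=\alpha(\alpha-1)D^{\alpha-2}A\nabla D\cdot\nabla D+\alpha D^{\alpha-1}L_0D\le-cD^{\alpha-2}.$$
Extend $D^\alpha$ from this layer to a nonnegative function $\psi\in C^2(\Omega)\cap C(\bar\Omega)$. Then $L\psi\le C-cD^{\alpha-2}$. The maximum principle applied to $\pm w-Cp\psi$ gives
$$\|w\|_\infty\le Cp.\tag{18}$$

For $z\in\partial\Omega$ and $r\le r_1$, let $\phi(x)=|x-z|^2/r^2+C_4(D(x)/r)^\alpha$. For a large constant $C_4$, we have $L_0\phi\le-r^{-\alpha}D^{\alpha-2}\le-r^{-2}$ in $\Omega\cap B(z,r)$. Also $|L_0w|\le pD^{\alpha-2}+\Lambda M_r(z)$ there, and $\phi\ge1$ on the spherical part of the boundary. Comparison gives
$$|w-w(z)|\le pr^\alpha+C(M_r(z)+pr^\alpha)\phi\qquad\text{on }\Omega(z,r).$$
Consequently, for $\tau\le r$,
$$\operatorname*{osc}_{\Omega(z,\tau)}w\le C(\tau/r)^\alpha M_r(z)+Cpr^\alpha.\tag{19}$$

Now let $y\in\bar\Omega$ and $r\le1$, and follow the two cases of Lemma A.2. If $D(y)\ge2\sqrt\theta r$, use (9) on $B(y,\sqrt\theta r)$, where $D\ge c_\theta(r+D(y))$. Otherwise use (19) at the nearest boundary point, with radii $3\sqrt\theta r$ and $r_1r/2$. For a small constant $\theta$, both cases give
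$$\operatorname*{osc}_{\Omega(y,\theta r)}w\le\eta_0M_r(y)+Cp\,r^2(r+D(y))^{\alpha-2}.$$

Construct $r(y)$ and $T$ as in the proof of Lemma 1.1, with this $\theta$ and with $s=t=s_0$. If $r\le1$ everywhere, Lemma A.3 and (12) give
$$\|w\|^2\le C\|\Pi_{s_0,s_0}w\|^2+Cp^2s_0^4\int_\Omega T^4(s_0+D)^{2\alpha-4}.$$
Since $\int_\Omega(s_0+D)^{2\alpha-4}\le Cs_0^{2\alpha-3}$, Minkowski's inequality shows that the last term is at most $Zp^2s_0^{1+2\alpha}$. If $r>1$ somewhere, then $s_0T\ge c$ everywhere, and (18) gives $\|w\|^2\le Cp^2s_0^{1+2\alpha}\int_\Omega T^{1+2\alpha}$.

Finally $k_{s_0,s_0}=1$, so $\|\Pi_{s_0,s_0}w\|^2=\sum_i|\Omega_i|w(x_i)^2$. In both cases, therefore,
$$\|w\|^2\le Z\big(Loss'_m(\hat h)+Loss'_m(u)\big).$$
Since $Loss'_m(u)=s_0^{1+2\alpha}P(u)^2$, the upper bound follows.

*Lower bound*

By Markov's inequality, with probability at least $1/2$ the layer $\{D\le s_0\}$ contains at most $Cs_0^{1-d}$ sensors. For small $\varepsilon$, the interior of this layer contains at least $c\varepsilon^{-d}s_0^{1-d}$ disjoint balls of radius $\varepsilon s_0$. Fix $\varepsilon$ so that, on this event, at least half of them contain no sensor.

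Let $w$ be the sum of rescaled copies of a fixed smooth bump, one in each empty ball, of height $c\delta s_0^\alpha$. For $c$ small,
$$|\mathcal N[\tilde u+w]|\le C(|w|+|\nabla w|+|\nabla^2w|)\le\delta s_0^{\alpha-2},$$
and this residual vanishes outside the layer. Hence $P(\tilde u+w)\le\delta$, while $P(\tilde u)=0$.

The two functions agree at every sensor, and $\|w\|^2\ge c\delta^2s_0^{1+2\alpha}$. Every estimator has squared error at least $\|w\|^2/4$ for one of them. $\square$
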